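# Decentralized Learning of Generative Models from Non-iid Data for the Price of One Upload

Claude

*Autonomous unpublished manuscript*

## Abstract

Yonetani et al. proposed that clients with non-iid data should jointly learn $p_{\max}$, the normalized pointwise maximum of their densities, because it contains every class that any client holds. This work determines the communication cost of that task up to polylogarithmic factors. For an arbitrary model class, all $N$ clients together need to send about as many bits as describe *one* model.

Our first protocol, Forgiver-First Relay, assumes optimal local discriminators. If a $B$-bit generator can approximate the target of each group of clients to error $\varepsilon$, it learns $p_{\max}$ to error $O(\varepsilon)$ with $B\operatorname{polylog}(NB/\varepsilon)$ bits in total. Our second protocol, Forgiver-First Simulation, works from finite data. It converts a centralized learner into a decentralized one with logarithmically many rounds, losing only polylogarithmic factors in accuracy, samples, bits and differential privacy. Finally, we prove that the maximum is the only rule with these properties in a natural axiomatic family. Every other rule, including the usual mixture, can require $\Omega(NB/\log N)$ bits.

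## 1. Introduction

A generative model trained on decentralized data should represent rare classes as well as common ones. For clients with densities $p_1,\dots,p_N$, Yonetani et al. [1] expressed this goal through the target $p_{\max}\propto\max_i p_i$. They showed that it is the optimum of their Forgiver-First Update (F2U), in which each generated sample is judged by the most forgiving local discriminator. They named communication, security and scaling to many clients as problems left untreated.

These problems lead to one question: *how much more does it cost to learn $p_{\max}$ when the data cannot be pooled?* A party that already knew the answer would need $B$ bits to send it, where $B$ is the size of the model. Collecting a model from each client takes $NB$ bits. It is not evident that much can be saved. Each client's density may be as complex as the whole target, and a client does not know which part of it the others already hold.

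We show that one model's worth of communication suffices, up to logarithms.

- **Forgiver-First Relay (F2R)** treats the idealized setting of [1]. It applies to any generator class on any domain and loses only a constant factor in accuracy (Theorem 3). As a consequence, the optimal communication equals the metric entropy of the possible targets, up to polylogarithmic factors and a constant rescaling of the error (Corollary 7).
- **Forgiver-First Simulation (F2S)** treats finite data. Each client runs a given centralized learner on its own data together with simulated peers. The resulting protocol nearly matches that learner, and its privacy holds against the server as well (Theorem 6).

Both results fail by a factor of almost $N$ if the maximum is replaced by the average or by any other power mean (Theorem 8). Thus a target chosen in [1] for its diversity is also exceptionally cheap to decentralize.

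### Related Work

Federated averaging [2], MD-GAN [3] and FedGAN [4] collect updates or gradients from each participating client in each round. UA-GAN [5] proves that averaging the odds of optimal discriminators learns the mixture of the clients. To our knowledge, the communication complexity of learning $p_{\max}$ has not been determined before.

The closest results concern classification and set union. Balcan et al. [6] learn intersection- or union-closed concept classes by sending $N$ hypotheses. For general classes they send labeled examples, which does not apply here, since no single client can tell that a point lies above all the densities. For the union of $N$ arbitrary subsets of $[k]$, letting the players announce new elements in turn costs $O(k\log N)$ bits, and this is optimal [7]. The role of rounds is studied in [8]. These bounds depend on the size of the universe, whereas ours depend on the size of the model. Our lower bound for power means follows the information arguments known for distributed sums and means [9, 10].

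We borrow several tools: random group testing [11], sampling under the graph of a density with shared coins [12], the Soft-Bayes update [13], the sampling lemma [14], and the Poisson private representation [15]. Simulating all players but one is the symmetrization device that [7] uses for lower bounds. We use it to build a protocol.

## 2. Preliminaries

**Problem Setting.** There are $N\ge2$ clients with densities $p_i$ on a $\sigma$-finite measure space $\mathcal X$. For nonempty $J\subseteq[N]$, put
$$F_J=\max_{i\in J}p_i,\qquad Z_J=\int F_J\in[1,N],\qquad p_J=F_J/Z_J .$$
For $J=[N]$ we write $F$, $Z$ and $p_{\max}$. For any $f\ge0$ with finite positive integral,
$$\mathrm{TV}\Big(f\big/\textstyle\int f,\ p_{\max}\Big)\le \|f-F\|_1/Z, \tag{1}$$
because both distributions lie within this $L^1$ distance of $f/Z$. Throughout, $0<\varepsilon\le1/2$, $\log$ has base 2, and implicit constants are absolute unless indicated.

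**Communication.** A protocol runs in synchronous rounds with public and private coins. The server broadcasts every message it receives, and clients may stay silent. The transcript is a prefix-free list of triples (round, sender, message). Its length is the *cost*, which therefore bounds both the total upload and the broadcast.

A protocol is *$\alpha$-private* if changing one record of one client changes the probability of any event about the transcript and public coins by a factor of at most $e^\alpha$. This is record-level differential privacy without a trusted server (cf. [16]).

**Forgiving Discriminators as Sets.** Give $\Omega=\mathcal X\times(0,\infty)$ the product measure $|\cdot|$, and let $[f]=\{(x,u):u<f(x)\}$. Then $|[f]\triangle[g]|=\|f-g\|_1$. We say that client $i$ *accepts* the points of $A_i=[p_i]$. Thus $|A_i|=1$, and
$$U_J:=[F_J]=\bigcup_{i\in J}A_i,\qquad U:=U_{[N]} .$$
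Against a known generator $p_g>0$, the optimal discriminator is $D_i^*=p_i/(p_i+p_g)$. Client $i$ accepts $(x,u)$ exactly when $D_i^*(x)>u/(u+p_g(x))$. Hence $U$ is the set accepted by the most forgiving discriminator, and holding $D_i^*$ is equivalent to knowing $p_i$.

## 3. Proposed Approach

We first present F2R, for clients that know their densities, and then F2S, for clients that have only samples.

### 3.1. Forgiver-First Relay

Let $\mathcal G$ be a class of at most $2^B$ generator densities. Enlarging $B$ if necessary, assume $B\ge\log(N/\varepsilon)$, and put $L=\log(NB/\varepsilon)$. Our only assumption on the clients is that $\mathcal G$ is adequate whichever of them take part:
$$\min_{g\in\mathcal G}\mathrm{TV}(g,p_J)\le\varepsilon\quad\text{for every nonempty }J\subseteq[N]. \tag{2}$$

Let $\mathcal S$ consist of the sets $[cg]$ with $g\in\mathcal G$ and $c\in\{1,1+\varepsilon,1+2\varepsilon,\dots\}\cap[1,N]$. It has at most $2^{2B}$ members, each of measure between $1$ and $N$. By (2), for each $J$ there is $S_J\in\mathcal S$ with
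$$|S_J\triangle U_J|\le2\varepsilon Z_J+\varepsilon\le\delta:=3\varepsilon Z .$$
Write $S^*=S_{[N]}$.

The union of $\mathcal S$ may have measure exponential in $B$. We therefore begin by confining $U$ to a window of polynomial measure. The proof is in Appendix A.

**Lemma 1.** *Assume (2) and $\varepsilon\le1/60$. In $O(NBL)$ rounds and at expected cost $O(BL^3)$, the parties can agree on a set $V$ with $1\le|V|=O(NBL)$ and a number $\hat Z\in[1,N]$ such that, with probability at least $1-\varepsilon/(2N)$,*
$$|U\setminus V|\le3\delta\qquad\text{and}\qquad Z/4\le\hat Z\le2Z. \tag{3}$$

Now order the clients uniformly at random. Let $o(z)$ be the first client that accepts $z$, or $\bot$ if there is none. Our key observation is that this assignment of points to $N$ clients is nearly determined by polylogarithmically many of the unions $U_J$. It is therefore hardly more complex than one model.

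**Lemma 2.** *From the random order and further public coins one can construct nonempty sets $J_1,\dots,J_R\subseteq[N]$, with $R=O(L^3)$, and a map $\mathrm{dec}$ with the following property. For each $z\in\Omega$,*
$$\mathrm{dec}\big(\mathbf 1[z\in U_{J_1}],\dots,\mathbf 1[z\in U_{J_R}]\big)=o(z)$$
*with probability at least $1-\varepsilon$, and with certainty if $z\notin U$.*

*Proof.* Let $K=\lceil\log N\rceil$ and $r=\lceil\log(2K/\varepsilon)\rceil$. Block $0$ consists of the first client. For $1\le k\le K$, block $k$ consists of the clients whose positions lie in $(2^{k-1},2^k]$.

For each block, list the block itself and $t=\lceil4r\ln(2N/\varepsilon)\rceil$ random subsets of it, each containing each member independently with probability $1/(2r)$. Discard empty subsets. Call a listed set $J$ *positive* if $z\in U_J$, and *negative* otherwise. The decoder finds the first positive block and returns its first member that lies in no negative set. If there is no such block or member, it returns $\bot$. This is correct when $z\notin U$.

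Suppose $z\in U$, and fix $k\ge1$. Given that blocks $0,\dots,k$ contain $b>r$ accepting clients, their positions form a uniformly random $b$-subset. Block $k$ occupies at most half of these positions, so all $b$ lie in it with probability at most $2^{-r}$. Hence the first positive block has more than $r$ accepting clients with probability at most $K2^{-r}\le\varepsilon/2$.

Suppose it has at most $r$. An accepting client lies in no negative set. For a given non-accepting member, each random subset contains that member and is negative with probability at least $\frac1{2r}(1-\frac1{2r})^r\ge\frac1{4r}$. So some non-accepting member escapes all negative sets with probability at most $Ne^{-t/(4r)}\le\varepsilon/2$. ∎

**The protocol.** F2R has four steps.

1. Obtain $V$ and $\hat Z$ from Lemma 1. Put $\kappa=20B/(\varepsilon\hat Z)$. With fresh public coins, draw $M=\lceil\kappa|V|\rceil$ independent uniform points $z_1,\dots,z_M$ of $V$, and the objects of Lemma 2.
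2. Define a public distribution $\rho$ on label vectors in $([N]\cup\{\bot\})^M$ as follows. Draw $S_1,\dots,S_R$ independently and uniformly from $\mathcal S$. Label $z_m$ by $\mathrm{dec}(\mathbf 1[z_m\in S_1],\dots,\mathbf 1[z_m\in S_R])$. Then replace each label, independently with probability $1/(2M)$, by a uniform label.
3. Visit the clients in the random order. Client $j$ computes $I_j=\{m:o(z_m)=j\}$, the indices that it accepts and that nobody has yet claimed. Let $\rho_j$ be the probability under $\rho$ of this value of $I_j$, given the earlier sets. If $\rho_j>1/2$, the client is silent, which identifies $I_j$. Otherwise it sends $I_j$ with the Shannon code for this conditional distribution, using $\lceil\log(1/\rho_j)\rceil$ bits.
4. The server now knows which $z_m$ lie in $U$. It finds $[cg]\in\mathcal S$ minimizing
$$\hat d(S)=|S\setminus V|+\frac{|V|}M\,\#\{m:z_m\in S\triangle U\},$$
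and outputs $g$.

**Theorem 3.** *For every class $\mathcal G$ and all densities satisfying (2), F2R has expected cost $O(BL^5)$. With probability at least $1-\varepsilon$, its output satisfies $\mathrm{TV}(g,p_{\max})\le60\varepsilon$.*

*Proof.* We may assume $\varepsilon\le1/60$, since otherwise no communication is needed.

*Cost.* Let $\mathbf o=(o(z_m))_m$, so that $\prod_j\rho_j=\rho(\mathbf o)$. A speaking client has $\log(1/\rho_j)\ge1$, and its round and name take $O(L)$ bits. Step 3 therefore costs $O(L)\log(1/\rho(\mathbf o))$.

Let $\tilde o(z)$ be the label obtained by applying $\mathrm{dec}$ to the sets $S_{J_1},\dots,S_{J_R}$. If $\tilde o(z)\ne o(z)$, then either $z$ lies in some $S_{J_r}\triangle U_{J_r}$, or $z\in U$ and the decoder fails at $z$. By Lemma 2 and Fubini's theorem, the set $\{\tilde o\ne o\}$ has expected measure at most $O(L^3)\delta+\varepsilon Z=O(L^3\delta)$.

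Let $n_{\rm err}$ be the number of sample points in this set. Lemma 1 gives $\mathbb E[Z/\hat Z]\le5$, and hence $\mathbb E[\kappa\delta]=O(B)$. Thus $\mathbb E\,n_{\rm err}=O(BL^3)$. By the definition of $\rho$,
$$\rho(\mathbf o)\ge2^{-2BR}\Big(1-\frac1{2M}\Big)^M\big(2M(N+1)\big)^{-n_{\rm err}} .$$
Since $\log M=O(L)$, we get $\mathbb E\log(1/\rho(\mathbf o))=O(BL^4)$. This proves the cost bound.

*Accuracy.* Assume (3), so that $\kappa\delta\ge30B$. The statistic $\hat d(S)$ is unbiased for $d(S)=|S\triangle(U\cap V)|$. By Bernstein's inequality,
$$\Pr\big(|\hat d(S)-d(S)|>d(S)/2+\delta\big)\le2e^{-\kappa\delta/5}\le2e^{-6B}.$$
The union bound over $\mathcal S$ is at most $2^{-B}\le\varepsilon/2$. Outside this event, $d(S^*)\le4\delta$ gives $\hat d(S^*)\le7\delta$. The minimizer $\hat S$ then has $d(\hat S)\le16\delta$, and so $|\hat S\triangle U|\le19\delta=57\varepsilon Z$. Now apply (1). ∎

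### 3.2. Forgiver-First Simulation

With finite data, one could estimate each $p_i$ locally and take the maximum. The local errors can then add up over the $N$ clients, while a learner that sees all the data may avoid this. We therefore compare directly with an arbitrary centralized learner.

Let $\mathcal P$ be a family of densities that is totally bounded in $L^1$, and let $B\ge1$. A *centralized $(n,B,\varepsilon)$-learner* receives datasets $X_1,\dots,X_s$ of $n$ points each, for any $s\le N$. It returns one of at most $2^B$ nonnegative integrable functions. Whenever $p_1,\dots,p_s\in\mathcal P$ and the $X_i\sim p_i^{\otimes n}$ are independent, it satisfies
$$\mathbb E\,\big\|\mathsf{Learn}(X_1,\dots,X_s)-F_{[s]}\big\|_1\le\varepsilon Z_{[s]} .$$
It is $\alpha$-private if changing one record changes each output probability by a factor of at most $e^\alpha$. By permuting its inputs at random, we may assume that it is symmetric.

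Put $\Lambda=N/\varepsilon$ and $\ell=\log\Lambda$. Let $m=O(\ell)$ be the least even integer with $32\cdot2^{-m/2}\le\Lambda^{-3}$.

**Simulated peers.** Fix $s\le N$ and a finitely supported distribution $\nu$ on $\mathcal P$. Draw independent pairs $\omega_i=(q_i,X_i)$, for $i\le s$, with $q_i\sim\nu$ and $X_i\sim q_i^{\otimes n}$. Define
$$Y=[\mathsf{Learn}(X_1,\dots,X_s)],\qquad U'=\bigcup_{i\le s}[q_i],$$
$$\mu(z)=\Pr(z\in[q_1]),\qquad e_s(z)=\Pr(z\in Y\triangle U').$$
Let $Q$ be the law of $Y$, and let $P_X$ be its law given $X_1=X$. A client holding $X$ can sample from $P_X$ by simulating the other $s-1$ clients.

The next lemma says that such a sample carries only $B/s$ bits about the client. Nevertheless, a majority vote over $m$ samples removes the simulated peers and recovers the client's own set.

**Lemma 4.** *Suppose $\mathbb E|U'|\le2w$. Let $G\subseteq\Omega$ be a set on which $(s-1)\mu\le1/32$ and $e_s\le1/32$. Given sets $Y_1,\dots,Y_m$, let $y$ consist of the points of $G$ that lie in more than half of them. Then $\int e_s\le2\varepsilon w$, and:*

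*(a) $\mathbb E\,\mathrm{KL}(P_{X_1}^{\otimes m}\|Q^{\otimes m})\le mB/s$.*

*(b) If $Y_1,\dots,Y_m$ are drawn independently from $P_{X_1}$, then*
$$\mathbb E\,\big|y\triangle([q_1]\cap G)\big|\le\frac{2^{10}}s\int_Ge_s+\frac w{\Lambda^3}.$$

*(c) If $s\ge2$ and they are drawn independently from $Q$, then $\mathbb E|y|\le w/\Lambda^3$.*

*Proof.* The learner's guarantee gives $\int e_s\le\varepsilon\,\mathbb E|U'|\le2\varepsilon w$. By independence, $\sum_iI(X_i;Y)\le H(Y)\le B$. The terms are equal by symmetry, which gives (a).

For (b), fix $z\in G$ and let $h(\omega)=\Pr(z\in Y\triangle U'\mid\omega_1=\omega)$. The variables $h(\omega_i)-e_s(z)$ are the projections of $\mathbf 1[z\in Y\triangle U']$ onto $s$ mutually orthogonal subspaces of $L^2$. Hence $s\operatorname{Var}h\le e_s(z)$, and Chebyshev's inequality gives
$$\Pr\big(h(\omega_1)>1/16\big)\le2^{10}e_s(z)/s .$$

Let $\theta=\Pr(z\in Y\triangle[q_1]\mid\omega_1)$. When $h(\omega_1)\le1/16$, we have $\theta\le h(\omega_1)+(s-1)\mu(z)\le1/8$. The majority is then wrong at $z$ with probability at most
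$$2^m\theta^{m/2}\le8\theta\,2^{-m/2}. \tag{4}$$
Moreover, $\mathbb E\theta\le e_s(z)+\Pr(z\in U')$, and the integral of the right side is at most $4w$. Integrating over $G$ proves (b).

For (c), take $\theta=Q(z\in Y)\le e_s(z)+\Pr(z\in U')$. Since $s\mu\le1/16$ on $G$, again $\theta\le1/8$. Apply (4) and integrate. ∎

To send the samples we use the Poisson private representation [15], modified so that most clients stay silent. The proof is in Appendix B.

**Lemma 5.** *Let $P\ll Q$ be distributions on a set of size at most $2^{mB}$, and let $E$ be a subset. Suppose $Q$ and $E$ are public and a client knows $P$. The client can draw a sample with law $P$, reveal it if it lies in $E$, and stay silent otherwise. The expected cost, including an $O(\ell)$-bit header, is*
$$O\big(\mathrm{KL}(P\|Q)+\ell P(E)+1/\Lambda\big).$$
*The middle term can be omitted if $Q(E)\le\Lambda^{-2}$. The message never exceeds $O(mB)$ bits. If $P$ is an $a$-private function of the client's data, the scheme is $4a$-private.*

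**The protocol.** We first describe F2S for finite $\mathcal P$ and a prior $\pi$ with full support on $\mathcal P^N$. The prior may correlate the clients arbitrarily, and it will be removed by a minimax argument.

Let $I$ be an independent uniform index in $[N]$. The server maintains a set $W$, initially empty, for $T=\lceil\ell\rceil$ rounds. Each client uses a fresh batch of $n$ samples in each round. Given the public history $\mathcal H$, a round runs as follows.

1. Let $\nu$ be the posterior law of $p_I$, and define $\mu$ and $e_s$ from $\nu$ as above. Put
$$w=1+|W|,\qquad\Psi=\frac1w\int_{\Omega\setminus W}\mu=\mathbb E\Big[\frac{|A_I\setminus W|}w\,\Big|\,\mathcal H\Big]\le1 .$$
Let $s^*$ be the largest power of two not exceeding $\min(N,1/\Psi)$.
2. Partition $\Omega\setminus W$ into levels $\Omega_s$, for $s=1,2,4,\dots,s^*$. A point $z$ goes to the largest such $s$ with $(s-1)\mu(z)\le1/32$. Let $G_s=\{z\in\Omega_s:e_s(z)\le2^{-19}\}$.
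3. For each level, publicly choose a uniform set $J_s$ of $k_s=\min(N,2^{10}s)$ clients. Each $j\in J_s$ applies Lemma 5 to $P_{X_j}^{\otimes m}$ and $Q^{\otimes m}$, where $X_j$ is its batch. The event is $E=\{|y|>w/\Lambda\}$, where $y$ is the majority set in $G_s$. Its report $y_{j,s}$ is $y$ if it speaks and $\emptyset$ otherwise.
4. Add to $W$ all the reports and all the sets $\Omega_s\setminus G_s$.

A client for which absolute continuity fails stays silent. Under $\pi$ this has probability zero. The output $\hat F(x)$ is the length of the section of the final $W$ at $x$, so $\|\hat F-F\|_1\le|W\triangle U|$.

**Theorem 6.** *Suppose $\mathcal P$ has a centralized $(n,B,\varepsilon)$-learner. Then there is a protocol with $O(\ell)$ rounds and $O(n\ell)$ samples per client such that, for all $p_1,\dots,p_N\in\mathcal P$, the expected cost is $O(B\ell^3)$ and*
$$\mathbb E\min\{1,\|\hat F-F\|_1/Z\}=O(\varepsilon\ell^2).$$
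*In particular, by (1), it learns $p_{\max}$ to expected total variation $O(\varepsilon\ell^2)$. If the learner is $\alpha$-private, the protocol is $O(\alpha\ell^2)$-private.*

*Proof.* We may assume $\varepsilon\le2^{-16}$. We first prove the bounds on average over $\pi$. Consider one round, condition on $\mathcal H$, and write $W^+,w^+,\Psi^+$ for the updated quantities. For the analysis, let every client compute a report at every level, independently of the sets $J_s$.

*Errors of the reports.* For $s\le s^*$ we have $\mathbb E|U'|\le|W|+sw\Psi\le2w$. Since the batches are fresh, $(p_I,X_I)$ has the law of $\omega_1$. Lemma 4 therefore applies. Silence adds an error of at most $w/\Lambda$, so
$$\eta_s:=\mathbb E\,\big|y_{I,s}\triangle(A_I\cap G_s)\big|\le\frac{2^{10}}s\int_{G_s}e_s+\frac{2w}\Lambda\le\frac{2^{12}\varepsilon w}s. \tag{5}$$

Put $\Phi_s=\int_{\Omega_s}\mu$, so that $\sum_s\Phi_s=w\Psi$. For $s<s^*$ we have $\mu>1/(64s)$ on $\Omega_s$, and thus
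$$|\Omega_s|\le64s\,\Phi_s. \tag{6}$$
For these levels, the middle expression in (5) gives $\eta_s\le\Phi_s/8+2w/\Lambda$. For the last level, $1/s^*\le2(\Psi+1/N)$ gives $\eta_{s^*}\le w\Psi/8+2^{13}w/\Lambda$. Hence
$$\frac1w\sum_s\eta_s\le\frac\Psi4+O(\ell/\Lambda). \tag{7}$$

*Points added wrongly.* Markov's inequality gives $|\Omega_s\setminus G_s|\le2^{20}\varepsilon w$. Also $k_s\eta_s=O(\varepsilon w)$ by (5). Summing over the levels,
$$\mathbb E\,|W^+\setminus(W\cup U)|=O(\varepsilon\ell w). \tag{8}$$

*Progress.* Let $t_{j,s}=A_j\cap y_{j,s}$ and $C_s=\bigcup_{j\in J_s}t_{j,s}$. Every point of $A_I\setminus W^+$ lies, for some $s$, either in $(A_I\cap G_s)\setminus y_{I,s}$ or in $t_{I,s}\setminus C_s$. Since $w^+\ge w+|C_s|$,
$$\mathbb E\Psi^+\le\frac1w\sum_s\eta_s+\sum_s\xi_s,\qquad\xi_s:=\mathbb E\,\frac{|t_{I,s}\setminus C_s|}{w+|C_s|}. \tag{9}$$

The last ratio vanishes when $I\in J_s$. In particular, $\xi_s=0$ if $k_s=N$. When $I\notin J_s$, condition on all the sets $t_{j,s}$ and on $J_s\cup\{I\}$, and let $C'=C_s\cup t_{I,s}$. The index $I$ is uniform among these $k_s+1$ clients, and the parts of $C'$ covered by only one of them are disjoint. The numerator therefore has mean at most $|C'|/(k_s+1)$. Since $|t_{I,s}|\le1\le w$, the denominator is at least $(w+|C'|)/2$. As $C'\subseteq\Omega_s$, we obtain
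$$\xi_s\le\frac2{2^{10}s}\min\{1,|\Omega_s|/w\}.$$

For $s<s^*$, this is at most $\Phi_s/(8w)$ by (6). If $k_{s^*}<N$, then $2s^*>1/\Psi$, so $\xi_{s^*}\le\Psi/8$. Together with (7) and (9),
$$\mathbb E[\Psi^+\mid\mathcal H]\le\Psi/2+O(\ell/\Lambda).$$

*Final error.* Let $W$, $w$ and $\Psi$ now denote the final values. After $T$ rounds, $\mathbb E\Psi=O(\ell/\Lambda)$, and so
$$\mathbb E\big[|U\setminus W|/w\big]\le N\,\mathbb E\Psi=O(\varepsilon\ell).$$
Since $w$ never decreases, summing (8) over the rounds gives $\mathbb E[|W\setminus U|/w]=O(\varepsilon\ell^2)$. With $\Delta=|W\triangle U|$, we have $w\le2Z+\Delta$. Hence $\min\{1,\Delta/Z\}\le3\Delta/w$, which proves the error bound.

*Cost and privacy.* For $s\ge2$, Lemma 4(c) and Markov's inequality give $Q^{\otimes m}(E)\le\Lambda^{-2}$. By Lemmas 4(a) and 5, level $s$ has expected cost $k_s\,O(mB/s+1/\Lambda)=O(mB)$. Level 1 uses $O(1)$ messages and obeys the same bound. Over all levels and rounds the expected cost is $O(B\ell^3)$.

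If the learner is $\alpha$-private, all the laws $P_X$ have the same support, so absolute continuity never fails. Also $P_X^{\otimes m}$ is $m\alpha$-private. Each record is used in one round and at $O(\ell)$ levels. Lemma 5 and composition give $O(\alpha\ell^2)$-privacy for all inputs.

*Removing the prior.* For each instance in $\mathcal P^N$, divide the expected error and the expected cost by the bounds just proved, and call the sum the *risk*. Every prior with full support has a protocol with average risk at most 2. Finite public mixtures of these protocols keep the bounds on rounds, samples and privacy. Their risk vectors form a convex set.

Suppose no such vector has all coordinates below 5. By separation, there is a prior $\pi_0$ under which every protocol in the set has average risk at least 5. But the protocol designed for the average of $\pi_0$ and the uniform prior has $\pi_0$-average risk at most 4. This contradiction proves the theorem for finite $\mathcal P$.

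For totally bounded $\mathcal P$, run the protocol for a finite net in $\mathcal P$ of $L^1$ radius $\varepsilon/(N^2nT)$. Moving the densities to the net changes $F$ by at most $\varepsilon$ in $L^1$. It changes the law of all the data by at most $\varepsilon/N$ in total variation. The loss is at most 1 and the cost is always $O(NB\ell^3)$, so both bounds persist. ∎

## 4. Comparisons

### 4.1. Baseline Methods

Two generic approaches are available for a $B$-bit model class.

- **Model upload**, as in [2] or in the protocol for closed classes in [6], costs $NB$ bits when every client participates once.
- **Selection from samples** [17] uses on the order of $B/\varepsilon^2$ samples of the target, which must all be communicated.

Theorems 3 and 6 make the overhead polylogarithmic in both $N$ and $1/\varepsilon$.

### 4.2. Results

**Optimality.** Let $\mathcal I$ be any set of instances $(p_1,\dots,p_N)$ that is closed under overwriting one client's density by another's. Let $\mathrm{Ent}(\varepsilon)$ be the logarithm of the total variation covering number of their targets, and suppose it is finite.

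**Corollary 7.** *Suppose the clients know their densities. The optimal worst-case expected cost of learning $p_{\max}$ on $\mathcal I$ to error $\varepsilon$ with probability $0.9$ lies between*
$$0.9\,\mathrm{Ent}(2\varepsilon)-1\qquad\text{and}\qquad O\big(B\log^5(NB/\varepsilon)\big),$$
*where $B=\max\{\mathrm{Ent}(\varepsilon/60),\log(60N/\varepsilon)\}$.*

*Proof.* Each $p_J$ is the target of an instance in $\mathcal I$, so a cover of the targets satisfies (2). Theorem 3 gives the upper bound. For the lower bound, apply Fano's inequality to a maximal set of targets at pairwise distance greater than $2\varepsilon$. Given the public coins, the entropy of the transcript is at most its expected length. ∎

**Shared Classes.** In the model of [1], every client holds a mixture of the same $K$ classes, which have disjoint supports. Suppose the class densities are unknown members of a family with an $\varepsilon/2$-cover of size $2^b$. Every $p_J$ is again a mixture of these classes. After rounding the weights, (2) holds with
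$$B=O\big(Kb+K\log(K/\varepsilon)+\log N\big).$$
F2R thus pays for each class once, up to logarithms, however many clients hold it. No client needs class labels.

**Effect of the Target.** Suppose densities are merged pointwise by an operation $\oplus$ on $[0,\infty)$. Require it to be continuous, commutative, associative, nondecreasing and homogeneous of degree one, with $a\oplus0=a$. By Bohnenblust's theorem [18], either $\oplus=\max$ or $a\oplus b=(a^\lambda+b^\lambda)^{1/\lambda}$ for some $0<\lambda<\infty$. The latter rule has target $p^{(\lambda)}\propto(\sum_ip_i^\lambda)^{1/\lambda}$, and $\lambda=1$ gives the mixture.

Take $\mathcal X=[k]\times\{0,1\}$. Let client $j$ hold the uniform distribution on $\{(c,b_{jc}):c\in[k]\}$, where $b_j\in\{0,1\}^k$. The target of any group is determined by the size of the group and by $k$ counts. It is therefore described exactly by $B=(k+1)\log(N+1)$ bits, and a centralized learner with enough samples attains any desired error.

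**Theorem 8.** *For each $0<\lambda<\infty$ there is $c_\lambda>0$ such that the following holds for all $k$ and all sufficiently large $N$. Any protocol that learns $p^{(\lambda)}$ on this family to error $c_\lambda/\sqrt N$ with probability $0.9$ has expected cost at least $Nk/40=\Omega(NB/\log N)$ on some instance. This holds even if the clients know their densities.*

Taking $\varepsilon=1/N$ and $k\le N$ shows that the analogues of Theorems 3 and 6 fail for every finite $\lambda$.

*Proof.* Choose all the bits independently and uniformly, and put $M_c=\sum_jb_{jc}$. Under the target, each $c$ has mass $\Omega_\lambda(1/k)$. The conditional probability of $(c,1)$ is $\varphi(M_c/N)$, where
$$\varphi(u)=\frac{u^{1/\lambda}}{u^{1/\lambda}+(1-u)^{1/\lambda}}.$$
An output with total variation error $\gamma$ estimates these conditional probabilities with average error $O_\lambda(\gamma)$. On $[1/4,3/4]$ the derivative of $\varphi$ is bounded below by a positive constant. Also $M_c/N$ lies in this interval with probability at least $1-4/N$.

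Fix a small absolute constant $a>0$. If $c_\lambda$ is small enough, inverting $\varphi$ and using Markov's inequality yields estimates $\hat M_c$ such that, for uniform $c$,
$$\Pr\big(|\hat M_c-M_c|\le a\sqrt N\big)\ge0.8. \tag{10}$$

Let $\Pi$ be the transcript together with the public coins. Given the coins, the probability of a transcript factors over the clients. Hence $b_1,\dots,b_N$ remain independent given $\Pi$. Put $v_c=\sum_j\operatorname{Var}(b_{jc}\mid\Pi)$. If the average cost is below $Nk/40$, then Pinsker's inequality and independence of the bits give
$$\frac1k\sum_c\mathbb E\Big[\frac N4-v_c\Big]\le\frac1{2k}\sum_{j,c}I(b_{jc};\Pi)\le\frac{I(b_1,\dots,b_N;\Pi)}{2k}\le\frac N{80}.$$
So $v_c\ge N/8$ with probability at least $0.9$. In that case, by the Berry–Esseen theorem, $M_c$ falls in any given interval of length $2a\sqrt N$ with conditional probability $O(a+N^{-1/2})\le1/2$. The probability in (10) is then at most $0.6$, a contradiction. ∎

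**Effect of Feedback.** Even for $p_{\max}$, one simultaneous round is insufficient. Use the same family, whose targets now take $k\log3$ bits, and let all clients except $j$ hold the zero vector. An output with error $1/100$ reveals $b_j$ up to $0.08k$ coordinates. If this happens with probability $0.9$, Fano's inequality shows that client $j$ sends $\Omega(k)$ bits on average over uniform $b_j$. Its message does not depend on the other inputs. Giving every client a uniform vector therefore forces cost $\Omega(Nk)$.

**Effect of Assumption (2).** It is not enough to assume (2) only for $J=[N]$. Let two clients be uniform on the complements of sets $a,b\subseteq[k]$ of equal size, with $|a\cap b|\le1$. There are only $k+1$ possible targets. Yet an error below $1/(2k)$ decides whether $a$ and $b$ intersect, which takes $\Omega(k)$ bits [19]. Free silence saves only a constant factor here, since two parties can compare the rounds in which they would next speak.

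### 4.3. Limitations

i) The results concern information. The protocols search over the model class, and F2S uses a nonconstructive minimax step. We claim neither computational efficiency nor convergence of gradient-based F2U training.

ii) We assume synchrony, public coins and broadcast. Without broadcast, even exact set union costs $\Omega(Nk)$ bits [7]. F2R also uses many sequential rounds.

iii) Theorem 6 needs a learner that estimates the unnormalized maximum, for every number $s\le N$ of clients and every choice of their densities from $\mathcal P$. Promises that link the clients, such as shared unknown classes, are covered only by Theorem 3.

iv) We have not optimized the logarithmic factors.

## 5. Conclusion

We showed that the target $p_{\max}$ can be learned from decentralized non-iid data with total communication close to the size of one model, for arbitrary model classes. From finite data, this can be done while nearly matching the accuracy and privacy of a centralized learner. No other power mean has the same communication guarantee. The main open problem is to attain these bounds efficiently for neural generators.

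## Appendix A. Proof of Lemma 1

**Finding the first accepted point.** Given a public list of $M$ points, visit the clients in a fresh random order. Each announces the least index it accepts, provided this is smaller than every index announced so far. The $j$-th client speaks with probability at most $1/j$. This finds the first point of the list that lies in $U$, if any, in $N$ rounds and at expected cost $O(L(L+\log M))$.

**Constructing the window.** Maintain a distribution $\sigma_t$ on $\mathcal S$, initially uniform, for $t=1,\dots,\lceil4B\rceil$. Put $u_t(z)=\sigma_t\{S:z\in S\}$, so that $\int u_t\le N$. Define
$$V_t=\{u_t>2^{-8}\},\qquad\Sigma_c=\{2^{-2c}<u_t\le2^{-c}\},$$
where $c$ ranges over the powers of two in $[8,16B]$. Then $|V_t|\le2^8N$ and $|\Sigma_c|\le2^{2c}N$.

At step $t$, choose $c$ with probability $4/c$, and do nothing with the remaining probability. Draw $\lceil|\Sigma_c|/\varepsilon\rceil$ public uniform points of $\Sigma_c$, and find the first accepted point $z$. If there is one, set
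$$\sigma_{t+1}(S)=\sigma_t(S)\Big(\frac12+\frac{\mathbf 1[z\in S]}{2u_t(z)}\Big).$$
Otherwise leave the weights unchanged. Given $c$, the step has expected cost $O(L(L+c))$. There are $O(L)$ values of $c$, so averaging over $c$ gives $O(L^2)$.

No weight drops by more than half in one step. Hence $\sigma_t(S^*)\ge2^{-6B}$, and the sets $\Sigma_c$ cover $S^*\setminus V_t$. Put
$$a_c=|S^*\cap U\cap\Sigma_c|,\qquad b_c=|U\cap\Sigma_c|\le a_c+\delta,\qquad a=\sum_ca_c=|(S^*\cap U)\setminus V_t|.$$

Given $c$, a point is found with probability at least $1-e^{-b_c/\varepsilon}\ge b_c/(b_c+\varepsilon)$. It is then uniform on $U\cap\Sigma_c$. So a point of $S^*$ is found with probability at least $a_c/(a_c+2\delta)$.

The increment of $\log\sigma_t(S^*)$ is at least $c-1$ in that event, and it is always at least $-1$. While $a>2\delta$, its conditional mean is therefore at least
$$-1+4\sum_c\frac{a_c}{a_c+2\delta}\ \ge\ -1+\frac{4a}{a+2\delta}\ \ge\ 1 .$$
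The process $\log\sigma_t(S^*)$ starts at or above $-2B$ and never exceeds $0$. By optional stopping, the expected number of steps taken before $a\le2\delta$ first holds is at most $2B$. So with probability at least $1/2$, some step has $a\le2\delta$, and then $|U\setminus V_t|\le3\delta$.

Repeat the procedure independently $\lceil\log(4N/\varepsilon)\rceil$ times. Let $V$ be the union of all the sets $V_t$ and one fixed member of $\mathcal S$. Then $1\le|V|=O(NBL)$, and the expected cost is $O(BL^3)$. The bound $|U\setminus V|\le3\delta$ fails with probability at most $\varepsilon/(4N)$.

**Estimating $Z$.** When that bound holds, $Z/2\le|U\cap V|\le Z$. Take $r=\lceil CL\rceil$ for a large constant $C$, and draw $\lceil4r|V|\rceil$ public uniform points of $V$. Find the first $r$ accepted points, at expected cost $O(L^3)$. If the last of them has index $M_0$, let $\hat Z$ be $r|V|/M_0$ clipped to $[1,N]$. If fewer than $r$ are accepted, let $\hat Z=1$.

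By the Chernoff bound, except with probability $\varepsilon/(4N)$, the index $M_0$ exists and $r|V|/M_0$ is within a factor 2 of $|U\cap V|$. This gives (3). ∎

## Appendix B. Proof of Lemma 5

The construction, its exactness and its privacy are from [15]. We add the cost bound for silent clients.

Let $Y_1,Y_2,\dots$ be public independent samples from $Q$. Let $T_1<T_2<\cdots$ be the points of an independent unit-rate Poisson process. With $r=dP/dQ$, put $\tau_i=T_i/r(Y_i)$. The client privately chooses an index $K$ with probability proportional to $\tau_K^{-2}$. If $Y_K\in E$, it sends either a self-delimiting code of $K$ or the name of $Y_K$, whichever is shorter, with a flag bit.

By the mapping theorem, the finite $\tau_i$ form a unit-rate Poisson process whose marks $Y_i$ are independent with law $P$. The choice of $K$ ignores the marks, so $Y_K\sim P$. Changing $P$ pointwise by a factor in $[e^{-a},e^a]$ changes each selection probability by a factor of at most $e^{4a}$. This proves privacy.

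For the cost, put $\Gamma=\sup_i i/T_i$, so that $K\le\Gamma\tau_Kr(Y_K)$. Since $\Pr(T_i<i/v)\le(e/v)^i$, we have $\Pr(\Gamma>v)\le6/v$. Let $\tau_{\min}=\min_i\tau_i$. The process is independent on $[0,v]$ and $(v,\infty)$, so
$$\Pr(\tau_K>v)\le e^{-v}+\mathbb E\big[\tau_{\min}^2\mathbf 1(\tau_{\min}\le v)\big]\ \mathbb E\sum_{\tau_i>v}\tau_i^{-2}\le\frac3v .$$
Thus $\Pr(\Gamma\tau_K>v^2)\le9/v$, which gives $\mathbb E(\ln(\Gamma\tau_K)-2\ln\Lambda)_+\le18/\Lambda$.

Let $D=\mathrm{KL}(P\|Q)$ in nats. The inequality $\ln r\ge1-1/r$ gives $\mathbb E_P[\mathbf 1_{E^c}\ln r]\ge-P(E)$. Hence $\mathbb E_P[\mathbf 1_E\ln r]\le D+P(E)$, and so
$$\mathbb E\big[\mathbf 1(Y_K\in E)\ln K\big]\le D+(1+2\ln\Lambda)P(E)+18/\Lambda .$$
This proves the cost bound. Finally, the variational formula for relative entropy gives
$$P(E)\ln\Lambda\le D+\ln\big(1+\Lambda Q(E)\big).$$
When $Q(E)\le\Lambda^{-2}$, the right side is at most $D+1/\Lambda$. ∎
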